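# Sharp Rank Lower Bounds for the SNIG Property of Stacked Kronecker Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Liu, Chen and Yuan showed that when a rank-$r$ matrix $M$ is observed exactly through $C^\top MD$, with $C$ and $D$ nonsingular, every second-order stationary point of the factorization model is a global minimizer. This holds at every search rank $k\ge r$, however ill-conditioned $C$ and $D$ are. We ask how much of it survives when several such observations are stacked. Let $\kappa$ bound the condition number of the normal operator. For arbitrary operators, a search rank $k\ge r$ with $k>r(\kappa-1)^2/4$ is known to suffice. We prove that, for large $\kappa$, a stack of three observations can have nonglobal local minimizers at a search rank of order $r\kappa^2$. A stack of four can have them at search rank $(1/4-o(1))r\kappa^2$, which matches the general bound including its constant. Both results hold for every $r\ge1$. The number three is minimal, since a search rank of order $r\log^2\kappa$ suffices for two observations.

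**Keywords** low rank factorization, second-order optimality condition, Kronecker product, overparameterization, spurious local minimizer

**Mathematics Subject Classification** 15A24, 65F45, 65K05, 90C26

## 1 Introduction

### 1.1 Problem description

We study the model

$$\underset{Y\in\mathbb R^{n\times k},\,Z\in\mathbb R^{m\times k}}{\text{minimize}}\quad f(Y,Z):=\tfrac12\|\mathcal A(YZ^\top)-b\|_2^2,\qquad b=\mathcal A(M),\tag{1}$$

where $\mathcal A$ is linear and injective and $r=\operatorname{rank}M\le k\le\min(n,m)$. Following [1], the SNIG ("Second-order Necessary optimality Implies Global optimality") condition holds at $(\mathcal A,b,k)$ if all second-order stationary points of (1) are global minimizers.

Write $\mathcal H=\mathcal A^\top\mathcal A$ and $h(X)=\langle X,\mathcal H(X)\rangle$, so that $f=\frac12h(YZ^\top-M)$. Let $\operatorname{cond}\mathcal H$ be the ratio of the largest to the smallest eigenvalue of $\mathcal H$.

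**Definition 1** The operator $\mathcal A$ is a *$t$-stack* if

$$\mathcal A(X)=(C_1^\top XD_1,\dots,C_t^\top XD_t)$$

with nonsingular $C_s\in\mathbb R^{n\times n}$ and $D_s\in\mathbb R^{m\times m}$.

The normal operators of $t$-stacks are exactly the operators

$$\mathcal H(X)=P_1XQ_1+\dots+P_tXQ_t\tag{2}$$

with symmetric positive definite $P_s$ and $Q_s$. Thus (1) also describes the minimization of the energy error for a $t$-term linear matrix equation. In [1] the measurements are required to be linearly independent. This is no restriction here, because the bijection $\mathcal H^{1/2}$ gives the same function $f$.

**Definition 2** For $r\ge1$ and $\kappa\ge1$, let $k_t(r,\kappa)$ be the least integer $k_0\ge r$ with the following property. In all dimensions, the SNIG condition holds at $(\mathcal A,\mathcal A(M),k)$ whenever $k\ge k_0$, $\operatorname{rank}M=r$, and $\mathcal A$ is a $t$-stack with $\operatorname{cond}\mathcal H\le\kappa$.

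A term of (2) can be split into two halves, so $k_t$ is nondecreasing in $t$.

### 1.2 Existing works

Theorem 3 of [1] says that $k_1(r,\kappa)=r$ for all $\kappa$. Without any structure, the required rank depends on $\kappa$. The sharp dependence was found by Zhang [2] for symmetric factorizations. For model (1) we use the following result of McRae and Zhang [3, Theorem 2 and (7)], specialized to zero noise and no regularization.

**Theorem 1** ([3]) *If $\operatorname{cond}\mathcal H\le\kappa$, $k\ge r$ and $k>r(\kappa-1)^2/4$, then the SNIG condition holds.*

Consequently, for every $t$,

$$k_t(r,\kappa)\le\max\{r,\ r(\kappa-1)^2/4+1\}\le r\kappa^2.\tag{3}$$

Theorem 1 is sharp among all operators [3, Example 2]. The extremal operator there has the form $X\mapsto X-c\langle G,X\rangle G$ with $\operatorname{rank}G=k+r$. The map $X\mapsto\langle G,X\rangle G$ has Kronecker rank $(k+r)^2$, so that example needs at least $(k+r)^2-1$ terms in (2). It gives no information on the growth of $k_t$ for fixed $t$. The counterexamples in [1, Section 4] and [4] concern matrix completion with $k=r$.

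Operators with few Kronecker terms are the usual setting of low-rank methods for matrix equations [5,6]. Uschmajew and Vandereycken [7] excluded spurious local minimizers of quadratic low-rank problems under restricted spectral bounds. Having few terms is also known to force singular value decay in solutions with low-rank right-hand sides [8,9]. One might therefore expect a bounded number of terms to improve (3) substantially.

### 1.3 Our contributions

We show that this expectation fails from three terms on:

1. $k_3(r,\kappa)\ge c\,r\kappa^2$ for all $r,\kappa\ge1$, with an absolute constant $c>0$. Hence (3) gives the exact order for every $t\ge3$.
2. For $t\ge4$, $k_t(r,\kappa)/(r\kappa^2)\to1/4$ as $\kappa\to\infty$, uniformly in $r$ and $t$.

In our examples $f$ is a sum of three or four objectives with the same exact solution $M$. Each of them satisfies the SNIG condition at every rank $k\ge r$, while their sum has a nonglobal local minimizer.

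To show that three is the least such number, we also record the bound $k_2(r,\kappa)\le r(4+\log^2(4\kappa))$. It follows quickly from known estimates, and we do not claim that it is sharp.

The shape of our spurious point is modeled on the unstructured examples of [2,3]: it has many nearly equal singular values, in directions nearly orthogonal to $M$. The new ingredient is a tree construction that makes such a point stationary with only three or four terms.

### 1.4 Organization

Section 2 gives the optimality conditions, a criterion for spurious local minimizers, and the bound for two terms. Section 3 states the main theorems, presents the tree construction and treats three terms. Section 4 treats four terms, and Section 5 concludes.

## 2 Preliminaries and the two-term scenario

For matrices, $\|\cdot\|$ is the spectral norm and $\circ$ is the Hadamard product. Logarithms are natural.

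### 2.1 Optimality conditions

Put $G=\mathcal H(M-YZ^\top)$. The point $(Y,Z)$ is stationary if and only if

$$GZ=0,\qquad G^\top Y=0.\tag{4}$$

The Hessian form in the direction $(S_Y,S_Z)$ is

$$h(T)-2\langle G,S_YS_Z^\top\rangle,\qquad T:=S_YZ^\top+YS_Z^\top.\tag{5}$$

A stationary point is second-order stationary if (5) is nonnegative in all directions. By [1, Theorem 2], such a point is a global minimizer whenever $Y$ or $Z$ is rank deficient.

### 2.2 A criterion for spurious local minimizers

In this subsection rows and columns are indexed by $0,1,\dots,N$, where $N\ge1$.

**Definition 3** A positive definite operator $\mathcal H$ on square matrices of order $N+1$ is a *trap* if there are positive numbers $g,\omega_1,\dots,\omega_N$ such that:

(a) $h(T)\ge\sum_{j=1}^N\omega_j(T_{0j}^2+T_{j0}^2)$ for all $T$;

(b) $K:=\mathcal H^{-1}(g\,e_0e_0^\top)$ is nonsingular, and the $N\times N$ matrix with entries
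$$F_{ij}=\frac{g\,(K^{-1})_{ij}}{\sqrt{\omega_i\omega_j}},\qquad 1\le i,j\le N,$$
satisfies $\|F\|<1$.

**Lemma 1** *Suppose that a trap $\mathcal H$ has the form (2) with positive semidefinite $P_s,Q_s$, and that $\operatorname{cond}\mathcal H<\kappa$. Let $r\ge1$, $k=rN$ and $n=m=k+r$. Then there are a $t$-stack whose normal operator has condition number at most $\kappa$, and a matrix $M$ of rank $r$, for which (1) has a nonglobal local minimizer.*

*Proof* Add a small positive multiple of the identity to every $P_s$ and $Q_s$. This increases $h$, so (a) is preserved. Condition (b) and the inequality $\operatorname{cond}\mathcal H<\kappa$ are preserved by continuity. We may therefore assume that all factors are positive definite.

Since $gK_{00}=h(K)>0$, we can apply Wedderburn's rank reduction [10] and set

$$M_0=Ke_0e_0^\top K/K_{00},\qquad X_0=M_0-K.$$

Row $0$ and column $0$ of $X_0$ vanish. As $K$ is nonsingular and $M_0$ has rank one, $X_0$ has rank $N$. Write $X_0=Y_0Z_0^\top$ with factors of full column rank $N$. Then $e_0^\top Y_0=e_0^\top Z_0=0$. From $M_0K^{-1}M_0=M_0$ we get $X_0K^{-1}X_0=-X_0$, and hence

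$$Z_0^\top K^{-1}Y_0=-I.\tag{6}$$

Take the stack with factors $P_s\otimes I_r$ and $Q_s\otimes I_r$, and denote its quadratic form by $h_r$. Its normal operator is a direct sum of $r^2$ copies of $\mathcal H$, so it has the same condition number. If $T_{ij}$ now denotes an $r\times r$ block, then (a) gives

$$h_r(T)\ge\sum_{j\ge1}\omega_j(\|T_{0j}\|_F^2+\|T_{j0}\|_F^2).\tag{7}$$

Let $M=M_0\otimes I_r$, $Y=Y_0\otimes I_r$ and $Z=Z_0\otimes I_r$. Then $G=g\,e_0e_0^\top\otimes I_r\ne0$. So (4) holds and $f(Y,Z)>0$.

Let $T$ be as in (5). Its block row $0$ is that of $S_YZ^\top$, its block column $0$ is that of $YS_Z^\top$, and $T_{00}=0$. By (6),

$$\langle G,S_YS_Z^\top\rangle=-g\sum_{i,j\ge1}(K^{-1})_{ij}\operatorname{tr}(T_{0i}T_{j0}).$$

By (b) and (7), the absolute value of this is at most

$$\|F\|\Big(\sum_i\omega_i\|T_{0i}\|_F^2\Big)^{1/2}\Big(\sum_j\omega_j\|T_{j0}\|_F^2\Big)^{1/2}\le\tfrac12\|F\|\,h_r(T).$$

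Hence the Hessian form is at least $(1-\|F\|)h_r(T)$.

If $Y^\top S_Y=0$ and $T=0$, then $S_Y=0$ and $S_Z=0$. Therefore $(Y,Z)$ is a strict local minimizer on the affine set $\{(Y',Z'):Y^\top(Y'-Y)=0\}$. For any $(Y',Z')$ near $(Y,Z)$, put $B=(Y^\top Y)^{-1}Y^\top Y'$. The point $(Y'B^{-1},Z'B^\top)$ lies in that affine set, is near $(Y,Z)$, and has the same objective value as $(Y',Z')$. So $(Y,Z)$ is a local minimizer of (1). $\square$

### 2.3 The scenario when $\mathcal A$ has two terms

**Proposition 1** $k_2(r,\kappa)\le r\,(4+\log^2(4\kappa))$.

*Proof* A substitution $X\mapsto CXD^\top$ with nonsingular $C,D$ preserves ranks and the SNIG condition. By simultaneous diagonalization we may thus assume that $h(X)=\sum(a_i+b_j)X_{ij}^2$ with $a_i,b_j>0$.

Consider the $2\times2$ matrix of weights formed from the extreme $a_i$ and $b_j$. Its cross ratio is

$$\frac{(a_{\max}+b_{\min})(a_{\min}+b_{\max})}{(a_{\min}+b_{\min})(a_{\max}+b_{\max})}\in[1,\kappa^2].$$

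The upper bound holds because $a_i+b_j$ is the value of the original form at $(Ce_i)(De_j)^\top$. Write the cross ratio as $(1+\gamma)^2/(4\gamma)$ with $1\le\gamma\le4\kappa^2$. The $2\times2$ matrix is then a positive row and column scaling of $\left(\begin{smallmatrix}2&1+\gamma\\1+\gamma&2\gamma\end{smallmatrix}\right)$.

Every $a_i$ and $b_j$ is a convex combination of the extreme ones. It follows that $a_i+b_j=p_ip'_j(\tilde a_i+\tilde b_j)$ with $p_i,p_j'>0$ and $\tilde a_i,\tilde b_j\in[1,\gamma]$. After a diagonal substitution, $\mathcal H(X)=AX+XB$, where $A$ and $B$ are diagonal with entries in $[1,\gamma]$.

Let $(Y,Z)$ be a nonglobal second-order stationary point. Put $X=YZ^\top$ and $K=M-X$, so that $G=AK+KB$ and $\operatorname{rank}X=k$. By (4), $G$ is unchanged by projecting on the left and right onto the orthogonal complements of the ranges of $Y$ and $Z$. This operation annihilates $AX+XB$, so $\operatorname{rank}G\le2r$. Moreover $K=\int_0^\infty e^{-sA}Ge^{-sB}ds$, so $\|K\|\le\|G\|/2$.

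We next use a standard test direction, cf. [7,11]. Let $\xi,\eta$ be leading unit singular vectors of $G$, and let $u,v$ be unit singular vectors of $X$ for $\sigma_k=\sigma_k(X)$. Take $S_Y=\xi u^\top Y/\sigma_k$ and $S_Z=\eta v^\top Z/\sigma_k$. Then $T=\xi v^\top+u\eta^\top$ and $\|T\|_F^2=2$. So (5) gives $4\gamma\ge2\|G\|/\sigma_k$, and

$$\sigma_k(X)\ge\|K\|/\gamma.\tag{8}$$

On the other hand, $AK+KB$ has rank at most $2r$. The estimate of Beckermann and Townsend [8, Theorem 2.1 and Corollary 3.2] therefore reads

$$\sigma_{2r\ell+1}(K)\le4e^{-\pi^2\ell/\log(4\gamma)}\|K\|.$$

For $\ell=\lfloor4\pi^{-2}\log^2(4\kappa)\rfloor+1$, the right side is less than $\|K\|/\gamma$. If $k\ge2r\ell+r+1$, then $\sigma_k(X)\le\sigma_{2r\ell+1}(K)$, which contradicts (8). Finally, $2r\ell+r+1\le r(4+\log^2(4\kappa))$. $\square$

## 3 The scenario when $\mathcal A$ has three or more terms

### 3.1 Main results and proof outline

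**Theorem 2** *There are absolute constants $c_0>0$ and $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$ and $r\ge1$, there exist an integer $k\ge c_0r\kappa^2$, a $3$-stack on square matrices of order $k+r$ with $\operatorname{cond}\mathcal H\le\kappa$, and a matrix $M$ of rank $r$, such that (1) has a nonglobal local minimizer. Consequently, for an absolute constant $c>0$,*
$$c\,r\kappa^2\le k_t(r,\kappa)\le r\kappa^2\qquad(t\ge3,\ r\ge1,\ \kappa\ge1).$$

**Theorem 3** *For every $\delta>0$ there is $\kappa_\delta$ with the following property. For all $\kappa\ge\kappa_\delta$ and $r\ge1$, there exist an integer $k\ge(1-\delta)r\kappa^2/4$, a $4$-stack on square matrices of order $k+r$ with $\operatorname{cond}\mathcal H\le\kappa$, and a matrix $M$ of rank $r$, such that (1) has a nonglobal local minimizer. Consequently, uniformly in $r\ge1$ and $t\ge4$,*
$$k_t(r,\kappa)=\big(\tfrac14+o(1)\big)r\kappa^2\qquad(\kappa\to\infty).$$

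By Lemma 1, we need an equation $\mathcal H(K)=g\,e_0e_0^\top$ whose solution has on the order of $\kappa^2$ singular values of size about $g/\kappa$. An operator with $t$ terms multiplies ranks by at most $t$. The right-hand side must therefore reach these directions through many intermediate stages, and little energy may be lost on the way. The proof has two parts:

i) We index rows and columns by the edges of a tree. Given any weight matrix $W$ that is large on certain pairs of touching edges, we construct a single matrix $P\succeq0$ for which $X\mapsto W\circ X+PXP$ is a trap.

ii) We choose $W$ as a sum of two positive rank-one matrices for Theorem 2, and as a sum of three for Theorem 3.

### 3.2 A trap built on a tree

Fix $\varepsilon\in(0,1/10]$ and an integer $q\ge2$, and put $\Gamma=500q^3/\varepsilon$.

*The tree.* Take a tree with vertex set $V$, root $o$ and levels $0,\dots,L$, where $L\ge1$. Each vertex of level $d-1$ has $q_d$ children, with $q\le q_d\le q^2$. Level $d$ has $n_d=q_1\cdots q_d$ vertices, and $n_0=1$. We write $d(v)$ for the level of $v$ and $p(v)$ for its parent.

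For every real $y\ge q$ there is such a tree with

$$(1-1/q)\,y\le n_L\le y,\qquad L\le\log_q y.\tag{9}$$

Indeed, take $L=\lfloor\log_qy\rfloor$, $q_1=\lfloor y/q^{L-1}\rfloor$ and $q_2=\dots=q_L=q$.

For the levels, define

$$\theta_d=\frac{\varepsilon}{(L-d+1)^2}\quad(0\le d\le L),\qquad\mu_d=\theta_d\quad(1\le d<L),\qquad\mu_L=1.$$

Note that $\theta_d\le\theta_{d+1}\le4\theta_d$ and $\mu_d\ge\theta_d$.

*The indices.* Rows and columns are indexed by

$$\mathcal I=\{0\}\cup\{(v,+),(v,-):v\in V\setminus\{o\}\},\qquad N=|\mathcal I|-1\ge2n_L.$$

The index $(v,\pm)$ has level $d(v)$ and two *ends*, $p(v)$ and $v$. The index $0$ has level $0$ and the single end $o$. For an index $i$ of level $d$ we write $\vartheta_i=\theta_d$.

Two indices, possibly equal, *touch* if they have a common end. Each index touches at most $6q^2$ indices, and the levels of touching indices differ by at most one.

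*The pairing.* Fix a sign $\sigma\in\{-1,1\}$. If $\sigma=-1$, let $i'=i$ for all $i$. If $\sigma=1$, let $0'=0$ and $(v,\pm)'=(v,\mp)$. A pair $(i,j)$ is a *conflict* if $i$ and $j$ touch and $j\ne i'$.

**Lemma 2** *Let $\rho_i>0$ satisfy $\rho_i\rho_{i'}=1$ for all $i\in\mathcal I$. Let $W=(w_{ij})$ be a symmetric matrix with positive entries such that $w_{ii'}=1$ for all $i$, and*

$$w_{ij}\ge\frac{\Gamma\max\{\rho_i\rho_j,\ \rho_i^2\rho_j^2\}}{\vartheta_i\vartheta_j}\quad\text{for every conflict }(i,j),\tag{10}$$

$$w_{0j}\ge(2+8\varepsilon)\sqrt{2n_d/\mu_d}\quad\text{for every }j\text{ of level }d\ge1.\tag{11}$$

*Then there is a matrix $P\succeq0$ with $\|P\|\le17q\,\theta_0^{-1}\max_i\rho_i^2$ such that $\mathcal H(X)=W\circ X+PXP$ is a trap.*

*Proof* We construct $K$ first and then fit $P$ to it.

**Step 1: a flow on the tree.** Put $\alpha_{L+1}=0$ and define, by downward recursion,

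$$\beta_d=\alpha_{d+1}+\theta_d\quad(0\le d\le L),\qquad\alpha_d=\beta_d+\mu_d\quad(1\le d\le L).$$

One may think of $\alpha_d$ and $\beta_d$ as the energy entering and leaving the edges of level $d$. Since $\beta_0=\sum_d\theta_d+\sum_d\mu_d$, we have

$$\theta_d\le\beta_d\le\alpha_d\le\beta_0\le1+3\varepsilon\qquad(1\le d\le L).\tag{12}$$

Introduce parameters $\tau_v\in[-\varepsilon,\varepsilon]$ for $v\ne o$. If $\sigma=1$, they are all zero. If $\sigma=-1$, they will be chosen in Step 3.

Define vectors $u_i\in\mathbb R^V$ and numbers $x_i>0$ as follows. Let $u_0=\sqrt{\beta_0}\,e_o$ and $x_0=1$. For $v$ of level $d\ge1$, let

$$u_{(v,\pm)}=\sqrt{1\pm\tau_v}\left(\sqrt{\frac{\alpha_d}{2q_d}}\;e_{p(v)}\pm\sqrt{\frac{\beta_d}2}\;e_v\right),\qquad x_{(v,\pm)}=\sqrt{\frac{(1\pm\tau_v)\mu_d}{2n_d}}.$$

For every vertex $v$ of level $d$,

$$\sum_iu_i(v)^2=\beta_d+\alpha_{d+1}\le3.\tag{13}$$

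Let $\Delta$, $\Theta$ and $\Sigma$ be the diagonal matrices on $\mathbb R^V$ with entries $n_{d(v)}$, $\theta_{d(v)}$ and $\sigma^{d(v)}$, respectively. Let $\Phi$ be the matrix with columns

$$\phi_i=\rho_i\,x_i^{-1/2}\Delta^{-1/2}u_i,\qquad i\in\mathcal I.$$

For $i$ of level $d\ge1$, the identities $q_dn_{d-1}=n_d$ and $\alpha_d-\beta_d=\mu_d$ give

$$\phi_i^\top\Sigma\phi_{i'}=\sigma^{d-1}x_i,\qquad\|\phi_i\|^2=\rho_i^2x_i\frac{\alpha_d+\beta_d}{\mu_d}\le\frac{3\rho_i^2x_i}{\vartheta_i}.\tag{14}$$

The final bound also holds for $i=0$. Note that $x_{i'}=x_i$ for both signs $\sigma$.

**Step 2: the matrix $K$.** Define a symmetric matrix $K$ by

$$K_{00}=1,\qquad K_{ij}=-\phi_i^\top\Sigma\phi_j/w_{ij}\quad\text{for }(i,j)\ne(0,0).$$

Since $w_{00}=\rho_0=1$, this means that

$$W\circ K+\Phi^\top\Sigma\Phi=g\,e_0e_0^\top,\qquad g:=1+\beta_0\le2+3\varepsilon.\tag{15}$$

Let $\hat K_{ij}=K_{ij}/\sqrt{x_ix_j}$. Write $\hat K=J+E$, where $J$ contains the entries in the positions $(i,i')$. By (14), $J$ is a signed permutation matrix, with $J_{00}=1$ and $J_{ii'}=-\sigma^{d-1}$ for $i$ of level $d\ge1$.

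The matrix $E$ is supported on conflicts. By (10) and (14),

$$\max\{1,\rho_i\rho_j\}\,|E_{ij}|\le3\sqrt{\vartheta_i\vartheta_j}/\Gamma.$$

Each row of $E$ has at most $6q^2$ nonzero entries. Hence, for all $\xi\in\mathbb R^{\mathcal I}$,

$$\sum_{i,j}\max\{1,\rho_i\rho_j\}\,|E_{ij}\xi_i\xi_j|\le\frac{18q^2}\Gamma\sum_i\vartheta_i\xi_i^2.\tag{16}$$

In particular $\|E\|\le\varepsilon$. So $K$ is nonsingular and

$$\|\hat K^{-1}\|\le(1-\varepsilon)^{-1}.\tag{17}$$

**Step 3: the matrix $S=\Phi K\Phi^\top$.** We claim that, for suitable $\tau$,

$$\Sigma S=S\Sigma\succeq\tfrac12\Delta^{-1}\Theta.\tag{18}$$

We have $\Delta^{1/2}S\Delta^{1/2}=\sum_{i,j}\rho_i\rho_j\hat K_{ij}u_iu_j^\top$. Consider first the part coming from $J$. The index $0$ contributes $\beta_0e_oe_o^\top$. For $v$ of level $d$ with parent $p$, the two indices $(v,\pm)$ together contribute

$$-\sigma^{d-1}\frac{\alpha_d}{q_d}e_pe_p^\top+\sigma^d\beta_d\,e_ve_v^\top+\tau_v\lambda_v(e_pe_v^\top+e_ve_p^\top),\qquad\lambda_v:=\sigma^d\sqrt{\frac{\alpha_d\beta_d}{q_d}}.$$

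Summing, and using $\beta_d-\alpha_{d+1}=\theta_d$, we obtain

$$\Delta^{1/2}S\Delta^{1/2}=\Sigma\Theta+\sum_{v\ne o}\tau_v\lambda_v\big(e_{p(v)}e_v^\top+e_ve_{p(v)}^\top\big)+R,\tag{19}$$

where $R=R(\tau)=\sum_{i,j}\rho_i\rho_jE_{ij}u_iu_j^\top$.

Each $u_i$ has at most two nonzero entries, and $\vartheta_i\le4\theta_{d(v)}$ whenever $v$ is an end of $i$. So (13) gives $\sum_i\vartheta_i(u_i^\top z)^2\le24\,z^\top\Theta z$ for all $z\in\mathbb R^V$. Now apply (16) with $\xi_i=u_i^\top z$. Since $18\cdot24<500$, we get

$$-\frac\varepsilon q\,\Theta\preceq R\preceq\frac\varepsilon q\,\Theta\tag{20}$$

for every admissible $\tau$.

If $\sigma=1$, then $\Sigma=I$ and $\tau=0$, and (18) follows from (19) and (20).

Suppose that $\sigma=-1$. For $v$ of level $d\ge1$, (20) gives $|R_{p(v),v}|\le\varepsilon\theta_d/q$, while (12) gives $|\lambda_v|\ge\theta_d/q$. Thus the continuous map

$$\tau\mapsto\big(-R_{p(v),v}(\tau)/\lambda_v\big)_{v\ne o}$$

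sends the cube $[-\varepsilon,\varepsilon]^{V\setminus\{o\}}$ into itself. By Brouwer's theorem it has a fixed point, which we take as $\tau$. The entries of (19) on all edges of the tree then vanish.

Since $E$ is supported on touching pairs, (19) also vanishes at pairs of vertices at distance three or more. Its nonzero entries therefore join vertices whose levels have equal parity, so $S$ commutes with $\Sigma$. On each of the two parity classes, (19) agrees with the corresponding principal submatrix of $\Sigma\Theta+R$. Hence (20) yields (18).

**Step 4: the matrix $P$.** Set

$$P=\Phi^\top(\Sigma S)^{-1/2}\Phi\succeq0.$$

Since $\Sigma$ and $S$ commute and $\Sigma^2=I$,

$$PKP=\Phi^\top(\Sigma S)^{-1/2}S(\Sigma S)^{-1/2}\Phi=\Phi^\top\Sigma\Phi.$$

So (15) says precisely that $\mathcal H(K)=g\,e_0e_0^\top$.

By (18) and the operator monotonicity of the square root, $(\Sigma S)^{-1/2}\preceq(2\Delta\Theta^{-1})^{1/2}$. Each column of $\Phi$ has at most two nonzero entries, and therefore

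$$\|P\|\le\big\|(2\Delta\Theta^{-1})^{1/4}\Phi\big\|^2\le2\max_v\sqrt{\frac{2n_{d(v)}}{\theta_{d(v)}}}\ \sum_i\phi_i(v)^2.$$

If a vertex $v$ of level $d$ is an end of $i$, then $x_i^2\ge\theta_d/(4q^2n_d)$. With (13), this gives

$$\sum_i\phi_i(v)^2\le\frac{6q\max_i\rho_i^2}{\sqrt{n_d\theta_d}}.$$

Hence $\|P\|\le12\sqrt2\,q\,\theta_0^{-1}\max_i\rho_i^2$, which implies the stated bound.

**Step 5: the trap conditions.** Since $P\succeq0$, we have $h(T)\ge\sum w_{ij}T_{ij}^2$. Thus $\mathcal H$ is positive definite, and (a) holds with $\omega_j=w_{0j}$.

By (11), $\omega_jx_j\ge(2+8\varepsilon)\sqrt{1-\varepsilon}$ for all $j\ne0$. Also $F_{ij}=g(\hat K^{-1})_{ij}/\sqrt{\omega_ix_i\,\omega_jx_j}$. So (15) and (17) give

$$\|F\|\le\frac{2+3\varepsilon}{(1-\varepsilon)^{3/2}(2+8\varepsilon)}\le\frac{(2+3\varepsilon)(1+2\varepsilon)}{2+8\varepsilon}<1.$$

This proves (b). $\square$

For the operator of Lemma 2,

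$$\operatorname{cond}\mathcal H\le\frac{\max_{i,j} w_{ij}+\|P\|^2}{\min_{i,j} w_{ij}}.\tag{21}$$

Moreover $(ab^\top)\circ X=\operatorname{Diag}(a)X\operatorname{Diag}(b)$. Hence, if $W$ is a sum of $t-1$ positive rank-one matrices, then $\mathcal H$ has the form (2) with $t$ terms and positive semidefinite factors.

### 3.3 Proof of Theorem 2

*Proof* Take $\varepsilon=1/10$, $q=2$, $\sigma=-1$ and $\rho_i=1$ for all $i$. We use the weights

$$w_{ij}=\cosh(s_i-s_j)=\tfrac12e^{s_i}e^{-s_j}+\tfrac12e^{-s_i}e^{s_j}.$$

This is a sum of two positive rank-one matrices, with $w_{ii}=1$ and $w_{ij}\ge1$.

For any tree as in Section 3.2, choose the numbers $s_i$ with $i\ne0$ one after another. Put $\ell_i=\log(8\Gamma/\vartheta_i^2)$. Take $s_i\in[0,50\ell_i]$ at distance at least $\ell_i$ from the values already assigned to indices touching $i$. This is possible because there are at most $24$ such indices.

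For a conflict of nonzero indices $i,j$, with $i$ treated later, we obtain

$$w_{ij}\ge\tfrac12e^{\ell_i}=\frac{4\Gamma}{\vartheta_i^2}\ge\frac\Gamma{\vartheta_i\vartheta_j}.$$

So (10) holds for these pairs.

Let $j$ have level $d=L-a\ge1$. Then $e^{s_j}\le c_1(a+1)^{200}$ with an absolute constant $c_1$. Also $n_d\le2^{-a}n_L$ and $\mu_d\ge\varepsilon(a+1)^{-2}$. Therefore

$$e^{s_j}\sqrt{2n_d/\mu_d}\le\sqrt{20}\,c_1(a+1)^{201}2^{-a/2}\sqrt{n_L}\le c_2\sqrt{n_L},\tag{22}$$

where the constant $c_2$ does not depend on $a$ or on the tree.

Now let $\kappa$ be large. Choose the tree by (9) with $y=(\kappa/(12c_2))^2$, and set $s_0=\log(\kappa/2)$. Then $w_{0j}\ge\kappa e^{-s_j}/4$ for $j\ne0$. By (22), this is at least $3\sqrt{2n_d/\mu_d}$, so (11) holds.

Since $L=O(\log\kappa)$, both $\theta_0^{-1}$ and $\max_{j\ne0}e^{s_j}$ are bounded by fixed powers of $\log\kappa$. For large $\kappa$, it follows that (10) also holds for the conflicts involving $0$. It also follows that $0\le s_j\le s_0$ for all $j$, so that $\max w_{ij}\le\kappa/2$.

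Lemma 2 now provides a trap with three terms. By (21),

$$\operatorname{cond}\mathcal H\le\kappa/2+O(\log^4\kappa)<\kappa.$$

Also $N\ge2n_L\ge y$. Lemma 1 gives the first assertion with $c_0=(12c_2)^{-2}$.

For $\kappa<\kappa_0$ we have $k_3(r,\kappa)\ge r\ge r\kappa^2/\kappa_0^2$. Monotonicity in $t$ and (3) finish the proof. $\square$

## 4 A four-term example attaining the constant 1/4

In Section 3.3 the same two terms both separate the conflicts and make the weights $w_{0j}$ large, which costs a constant factor. With the pairing $\sigma=1$, one additional term takes over the first task.

*Proof of Theorem 3* Fix $\varepsilon\in(0,1/10]$, and take $q=\lceil4/\varepsilon\rceil$ and $\sigma=1$. For large $\kappa$, choose the tree by (9) with

$$y=\frac{(1-\varepsilon)^4\kappa^2}{2(2+8\varepsilon)^2}.$$

Color each edge $\{p(v),v\}$ with a number $\chi(v)\in\{1,\dots,q^2+1\}$, so that distinct edges with a common vertex have distinct colors. This can be done level by level from the root. Put

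$$\zeta=\frac\Gamma{\varepsilon\theta_0^2},\qquad\rho_0=1,\qquad\rho_{(v,\pm)}=\zeta^{\pm\chi(v)}.$$

Let $s_j=0$ for $j\ne0$, and choose $s_0$ with $\cosh s_0=(1-\varepsilon)\kappa$. Define

$$w_{ij}=(1-\varepsilon)\cosh(s_i-s_j)+\varepsilon\rho_i^3\rho_j^3.$$

This is a sum of three positive rank-one matrices, with $w_{ii'}=1$ and $w_{ij}\ge1-\varepsilon$. For fixed $\varepsilon$, the numbers $\theta_0^{-1}$ and $\max_i\rho_i$ are bounded by powers of $\log\kappa$.

We check (10). Let $(i,j)$ be a conflict of nonzero indices, and put $z=\rho_i\rho_j$. Either $i=j$, or $i$ and $j$ belong to edges of different colors. In both cases $z$ is a nonzero integer power of $\zeta$.

- If $z\ge\zeta$, then $w_{ij}\ge\varepsilon z^3\ge\varepsilon\zeta z^2$.
- If $z\le1/\zeta$, then $w_{ij}\ge1-\varepsilon\ge\varepsilon\zeta z$.

As $\varepsilon\zeta\ge\Gamma/(\vartheta_i\vartheta_j)$, this proves (10) for such pairs. For conflicts involving $0$, (10) holds when $\kappa$ is large, because $w_{0j}\ge(1-\varepsilon)^2\kappa$.

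We check (11). For $d=L-a\ge1$ with $a\ge1$,

$$\frac{\mu_dn_L}{n_d}\ge\frac{\varepsilon q^a}{(a+1)^2}\ge\frac{4^a}{(a+1)^2}\ge1.$$

Hence $n_d/\mu_d\le n_L\le y$ for all $d\ge1$. Since $w_{0j}\ge(1-\varepsilon)^2\kappa=(2+8\varepsilon)\sqrt{2y}$, condition (11) follows.

Lemma 2 provides a trap with four terms. By (21), $\operatorname{cond}\mathcal H\le(1-\varepsilon)\kappa+o(\kappa)$, which is less than $\kappa$ when $\kappa$ is large. By (9),

$$N\ge2n_L\ge\frac{(1-\varepsilon)^5}{(2+8\varepsilon)^2}\,\kappa^2.$$

Choose $\varepsilon$ so small that the coefficient is at least $(1-\delta)/4$, and apply Lemma 1. The trap does not depend on $r$, so neither does $\kappa_\delta$. The matching upper bound is (3). $\square$

**Remark 1** In the proof of Lemma 1 the Hessian is positive definite transversally to the symmetries $(Y,Z)\mapsto(YB^{-1},ZB^\top)$. The spurious local minimizers of Theorems 2 and 3 therefore persist under sufficiently small perturbations of all $C_s$, all $D_s$ and the rank-$r$ matrix $M$. A genericity assumption would not remove them.

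## 5 Conclusion

For a single observation $C^\top MD$, the SNIG condition holds at the true rank regardless of conditioning, and for two observations a polylogarithmic factor in the rank suffices. For three observations the worst-case search rank is of order $r\kappa^2$, as it is for arbitrary operators. For four or more, even the asymptotic constant $1/4$ is the same.

These are worst-case statements for large $\kappa$. Our constant $c$ is very small and our thresholds $\kappa_0,\kappa_\delta$ are very large. We have not determined whether three observations already attain the constant $1/4$.
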